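\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SLI}{SL$_{\mathit{ii}}$}
\newcommand{\HyperSL}{HyperSL}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\moves}{\mathbb{A}}
\newcommand{\ap}{\mathit{AP}}
\newcommand{\obs}{\mathit{Obs}}
\newcommand{\Str}{\mathit{Str}}
\newcommand{\play}{\mathit{Play}}
\newcommand{\step}{\mathit{step}}
\newcommand{\same}{\mathit{same}}
\newcommand{\first}{\mathit{first}}
\newcommand{\blind}{\mathit{blind}}
\newcommand{\bind}[2]{(#1\blacktriangleright #2)}
\DeclareMathOperator{\ltlN}{\mathsf{X}}
\DeclareMathOperator{\ltlG}{\mathsf{G}}
\newcommand{\ltlU}{\mathbin{\mathsf{U}}}

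\title{Imperfect Information, Hyperproperties, and Guessed Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strategy logic with imperfect information (\SLI{}) limits what a strategy can see, and Hyper Strategy Logic (\HyperSL{}) compares the plays of several strategy profiles.
Beutner and Finkbeiner (KR 2025) showed that, for formulas without state formulas nested inside path formulas, the model-checking instances of each logic can be encoded in the other.
Their encodings preprocess the system and then guard every strategy quantifier by a formula that constrains the strategy.
We give a simpler proof of this result, for the same formulas, that uses neither the preprocessing nor the guards.
We translate quantifiers one for one, and replace each path formula by a formula that guesses the plays it refers to and checks the guess.
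The resulting encodings add no quantifier alternation.
Two agents suffice on the \HyperSL{} side, and two observations suffice on the \SLI{} side.
\end{abstract}

\section{Introduction}

Many requirements on a multi-agent system concern the strategies available to its agents.
Strategy Logic (SL) \cite{CHP10,MMPV14} states such requirements by quantifying over strategies, assigning them to agents, and testing the resulting play against an LTL formula.
This paper is about two of its extensions.

\paragraph{Imperfect Information and Hyperproperties}

In \SLI{} \cite{BMMRV17}, each quantifier names an observation: $\exists x^o$ asks for a strategy that responds alike to histories that look alike under $o$.
In \HyperSL{} \cite{BF24}, strategies see everything, but one LTL formula may read several plays in lockstep.
It can say, for instance, that one profile reaches a goal no later than another, which is a hyperproperty \cite{CS08}.

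\paragraph{The Known Connection}

The main result of Beutner and Finkbeiner \cite{BF25} is the following.
\begin{quote}
\emph{For formulas without state formulas nested inside path formulas, every model-checking instance of either logic can be effectively turned into an instance of the other logic with the same answer.}
\end{quote}
Their proof works at the quantifiers.
Two preprocessing lemmas first make states and actions visible in the labeling.
From \SLI{} to \HyperSL{}, each quantifier then receives a guard that tests whether the strategy respects its observation.
A guard inspects only reachable histories, so one has to argue that a strategy that passes the test can be completed to a legal one.
From \HyperSL{} to \SLI{}, each strategy is split into one strategy per path, and a second kind of guard forces these to agree pairwise.
As the preprocessing reveals past actions to the strategies, this direction needs a third guard to make them ignore that information.

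\paragraph{A Simpler Proof}

We prove the same result by working at the path formulas.
A path formula depends on its strategies only through finitely many plays, and the target logic can guess these plays and check them.
To encode \SLI{} (Section~\ref{sec:toHyper}), we guess the play, show each strategy its own view of it on a separate path, and check that the answers produce the play.
To encode \HyperSL{} (Section~\ref{sec:toSLI}), we guess plays with blind strategies in a self-composition, and check them one at a time in its first copy.

In both directions, \emph{every} value of a translated variable stands for a legal strategy.
Hence no strategy has to be tested, completed, duplicated, or compared with another.
Each direction consists of one structure, one formula, and a short argument about finitely many plays, and it applies to arbitrary game structures.
The proofs below use no earlier results.

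\section{Preliminaries}\label{sec:prelim}

We use the logics as defined in \cite{BF25}.
For a word $p$, we write $p(j)$ for the letter at position $j \geq 0$ and $p[0,j]$ for the prefix ending there.
Maps on letters are applied to words letter by letter.

\paragraph{Concurrent Game Structures}

A concurrent game structure (CGS) over agents $1,\ldots,n$ and propositions $\ap$ is a tuple $\calG=(S,s_0,\moves,\kappa,L)$.
It has finite nonempty sets $S$ of states and $\moves$ of actions, an initial state $s_0$, transitions $\kappa : S\times\moves^n\to S$, and labels $L:S\to 2^{\ap}$.
A \emph{history} is any word in $s_0S^*$, whether or not it follows $\kappa$.
A \emph{strategy} maps histories to actions, and $\Str(\calG)$ is the set of strategies.
The play $p=\play(f_1,\ldots,f_n)\in S^\omega$ is given by $p(0)=s_0$ and
\begin{equation}\label{eq:play}
	p(j+1)=\kappa\big(p(j),f_1(p[0,j]),\ldots,f_n(p[0,j])\big).
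\end{equation}
An \emph{observation} $o\in\obs$ is interpreted by an equivalence $\sim_o$ on $S$.
An \emph{$o$-strategy} takes the same value on any two histories of equal length that are $\sim_o$-related at every position.
These strategies form the set $\Str(\calG,o)$.%
\footnote{In \cite{BF25}, strategies have domain $S^+$. This gives the same truth values: all plays start in $s_0$, and a strategy or $o$-strategy on $s_0S^*$ extends to one on $S^+$ by overwriting the first letter of its argument with $s_0$.}

\paragraph{\SLI{}}

Path formulas $\psi$ are LTL formulas over $\ap$, built with $\neg,\land,\ltlN,\ltlU$ and the usual derived operators.
State formulas are given by
\[
	\varphi := \psi \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \exists x^o.\,\varphi \mid \forall x^o.\,\varphi \mid \bind{i}{x}\varphi .
\]
A quantifier with observation $o$ ranges over $\Str(\calG,o)$.
The binding $\bind{i}{x}$ hands the current value of $x$ to agent $i$, and $\psi$ is true if the play of the agents' current strategies satisfies it.
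We abbreviate $\bind{1}{x_1}\cdots\bind{n}{x_n}\psi$ by $\psi[x_1,\ldots,x_n]$.
An \emph{instance} is a triple $(\calG,\{\sim_o\}_{o\in\obs},\varphi)$ in which $\varphi$ has no free variables and every agent is bound at every path formula.

\paragraph{Hyper Strategy Logic}

Here, path formulas are LTL formulas over indexed propositions $a_\pi$, meaning that $a\in\ap$ holds at the current position of the path named $\pi$.
State formulas are given by
\[
	\varphi := \psi[\pi_k:\vec x_k]_{k=1}^m \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \exists x.\,\varphi \mid \forall x.\,\varphi ,
\]
where each $\vec x_k$ is an $n$-tuple of strategy variables and $\psi$ mentions only the paths $\pi_1,\ldots,\pi_m$.
Quantifiers range over $\Str(\calG)$.
Under an assignment $\Delta$ of strategies to variables, $\psi[\pi_k:\vec x_k]_{k=1}^m$ is true if $\psi$ holds when each $\pi_k$ denotes $\play(\Delta(\vec x_k))$.
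An \emph{instance} is a pair $(\calG,\varphi)$ in which $\varphi$ has no free variables.
In both logics, the agents and propositions are part of the instance.

\paragraph{Replacing Atoms}

We rename variables so that none is quantified twice.
A variable then keeps its value throughout its scope.
In an \SLI{} formula, we may therefore replace each path formula $\psi$ by $\psi[x_1,\ldots,x_n]$, where $\bind{i}{x_i}$ is the innermost binding of agent $i$ above $\psi$, and delete the original bindings.
Formulas of both logics are now built with $\land$, $\lor$, and quantifiers from \emph{atoms}, by which we mean the formulas $\psi[x_1,\ldots,x_n]$ and $\psi[\pi_k:\vec x_k]_{k=1}^m$.
We assume this form from now on.
In a given structure, the truth of such a formula depends only on the assignment of its free variables.

Both encodings turn $\varphi$ into a formula $\varphi'$ over a new structure by replacing each atom $\theta$ with a formula $\theta'$ that has the same free variables.
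Connectives and quantifiers stay in place, but the range of each variable $x$ changes from a set $R_x$ of old strategies to a set $R'_x$ of new ones.

\begin{lemma}\label{lem:atoms}
	For each variable $x$ of $\varphi$, let $d_x:R'_x\to R_x$ be onto.
	For an assignment $\Delta$ with $\Delta(x)\in R'_x$ for all $x$, let $d\Delta$ be the assignment $x\mapsto d_x(\Delta(x))$.
	Suppose that $\Delta\models\theta'$ iff $d\Delta\models\theta$, for all such $\Delta$ and all atoms $\theta$ of $\varphi$.
	Then $\varphi'$ holds in the new structure iff $\varphi$ holds in the old one.
\end{lemma}
\begin{proof}
	The equivalence extends from atoms to $\varphi$ by induction.
	This is immediate for $\land$ and $\lor$.
	For a quantifier over $x$, note that $d_x(g)$ runs through all of $R_x$ as $g$ runs through $R'_x$.
\end{proof}

\section{Encoding \SLI{} Into \HyperSL{}}\label{sec:toHyper}

Fix an \SLI{} instance $(\calG,\{\sim_o\}_{o\in\obs},\varphi)$ with $\calG=(S,s_0,\moves,\kappa,L)$ and $n$ agents.
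A \HyperSL{} strategy sees the path it acts on and no other.
To hide information from it, we let it act on a path that does not carry this information.

\paragraph{The Query Structure}

In the following structure, agent $1$ writes down states of $\calG$ at will, and agent $2$ answers with actions of $\calG$.

\begin{definition}
	The CGS $\calH$ has agents $1,2$ and propositions $\ap\uplus S\uplus\moves$.
	Its states and its actions are the pairs in $S\times\moves$, and its initial state is $(s_0,\alpha_0)$ for an arbitrary $\alpha_0\in\moves$.
	From any state, if agent $1$ plays $(s,\_)$ and agent $2$ plays $(\_,\alpha)$, the next state is $(s,\alpha)$.
	The label of $(s,\alpha)$ is $L(s)\cup\{s,\alpha\}$.
\end{definition}

A play of $\calH$ consists of a \emph{state track} $u\in s_0S^\omega$ and an \emph{action track} $v\in\moves^\omega$.
Agent $1$ can produce any state track $u \in s_0S^\omega$, by playing $(u(j+1),\alpha_0)$ in round $j$.

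\paragraph{Decoding Strategies}

For $g\in\Str(\calH)$ and a history $p$ of $\calG$, let $\hat g(p)$ be the answer of $g$ once agent $1$ has written $p$.
Formally, $\hat g(p)$ is the $\moves$-component of $g(h(p))$, where $h(s_0):=(s_0,\alpha_0)$ and $h(ps):=h(p)\,(s,\hat g(p))$.
If agent $2$ follows $g$ in a play with tracks $u$ and $v$, then by induction the prefix of this play up to position $j$ is $h(u[0,j])$, and
\begin{equation}\label{eq:answer}
	v(j+1)=\hat g(u[0,j]).
\end{equation}
Choose a representative of each $\sim_o$-class, with $s_0$ representing its own class, and let $r_o:S\to S$ send each state to its representative.
Define
\[
	d_o(g):=\hat g\circ r_o .
\]
This is an $o$-strategy, because $r_o$ sends indistinguishable histories to the same word.
Every $o$-strategy $f$ arises in this way: if $g$ answers by applying $f$ to the state track, then $\hat g=f$, and $f\circ r_o=f$.
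Thus $d_o$ maps $\Str(\calH)$ onto $\Str(\calG,o)$.

\paragraph{The Translation}

Consider an atom $\theta=\psi[x_1,\ldots,x_n]$, and let $o_i$ be the observation with which $x_i$ is quantified.
We guess the play on a path $\pi_0$ and query $x_i$ on a path $\pi_i$.
With fresh variables $z_0,\ldots,z_n$, we set
\[
	\theta' := \exists z_0\ldots\exists z_n.\ \big((\ltlG\step)\land\psi_{\pi_0}\big)
	\big[\pi_0:(z_0,z_0),\ \pi_1:(z_1,x_1),\ \ldots,\ \pi_n:(z_n,x_n)\big].
\]
Here, $\psi_{\pi_0}$ is $\psi$ with every proposition indexed by $\pi_0$, and $\step$ lists the transitions of $\calG$:
\[
	\step := \bigvee_{\kappa(s,\alpha_1,\ldots,\alpha_n)=t}
	\Big( s_{\pi_0}\land\ltlN t_{\pi_0}\land\bigwedge_{i=1}^n\big( (r_{o_i}(s))_{\pi_i}\land\ltlN(\alpha_i)_{\pi_i}\big)\Big).
\]
We obtain $\varphi'$ from $\varphi$ by replacing each atom $\theta$ with $\theta'$ and erasing the observations from the quantifiers.

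\begin{theorem}\label{thm:toHyper}
	For every \SLI{} instance $(\calG,\{\sim_o\}_{o\in\obs},\varphi)$ without state formulas nested inside path formulas, $(\calG,\{\sim_o\}_{o\in\obs})\models\varphi$ iff $\calH\models\varphi'$.
\end{theorem}
\begin{proof}
	We apply Lemma~\ref{lem:atoms}, decoding each variable with observation $o$ by $d_o$.
	Fix an atom $\theta$ as above and an assignment $\Delta$.
	Put $f_i:=d_{o_i}(\Delta(x_i))$ and $p:=\play(f_1,\ldots,f_n)$.
	We must show that $\Delta\models\theta'$ iff $p$ satisfies $\psi$.

	Give $z_0,\ldots,z_n$ any values, and let $u_i$ and $v_i$ be the tracks of $\pi_i$.
	At position $j$, only the disjunct of $\step$ with $s=u_0(j)$ and $\alpha_i=v_i(j+1)$ can be true.
	So $\ltlG\step$ holds iff
	\begin{itemize}
		\item[(a)] $u_i=r_{o_i}(u_0)$ for $i=1,\ldots,n$, and
		\item[(b)] $u_0(j+1)=\kappa\big(u_0(j),v_1(j+1),\ldots,v_n(j+1)\big)$ for all $j$.
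	\end{itemize}
	Given (a), equation~\eqref{eq:answer} yields $v_i(j+1)=f_i(u_0[0,j])$, which turns (b) into the recurrence~\eqref{eq:play} that defines $p$.
	Hence $\ltlG\step$ holds iff the state tracks are $p,r_{o_1}(p),\ldots,r_{o_n}(p)$.
	These words start in $s_0$, so some values of $z_0,\ldots,z_n$ produce them.
	For all such values, $\psi_{\pi_0}$ holds iff $p$ satisfies $\psi$.
\end{proof}

\paragraph{Encoding Size}

The structure $\calH$ has $|S|\cdot|\moves|$ states, and $\varphi'$ has size $\mathcal{O}(|\varphi|\cdot n\cdot|S|\cdot|\moves|^n)$.
The factor $|S|\cdot|\moves|^n$ counts the entries of $\kappa$, so the encoding takes polynomial time when $\kappa$ is given as a table.
For comparison, the preprocessing of \cite{BF25} yields $|S|\cdot|\moves|^n$ states, and each guard lists the indistinguishable pairs among them.
On structures that need no preprocessing, that encoding can be smaller than ours.

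\section{Encoding \HyperSL{} Into \SLI{}}\label{sec:toSLI}

Now fix a \HyperSL{} instance $(\calG,\varphi)$ with $\calG=(S,s_0,\moves,\kappa,L)$ and $n$ agents.
Let $m$ be the largest number of paths in an atom.
By renaming path variables and repeating a profile where needed, we let every atom have the form $\psi[\pi_k:\vec x_k]_{k=1}^m$.

\paragraph{Self-Composition}

As in \cite{BF25}, we run $m$ copies of $\calG$ side by side.
The difference is that all strategies quantified in $\varphi$ will act in the \emph{first} copy.
The other copies only store guesses.

\begin{definition}
	The CGS $\calG^m$ has states $S^m$, initial state $(s_0,\ldots,s_0)$, actions $\moves$, and $m$ consecutive blocks of $n$ agents.
	The $k$th component of the state, called \emph{copy $k$}, is updated by applying $\kappa$ to the actions of the $k$th block.
	A state $(t_1,\ldots,t_m)$ carries the proposition $a@k$ iff $a\in L(t_k)$, and the proposition $\same_k$ iff $t_k=t_1$.
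	There are two observations: $\sim_{\first}$ relates states that agree in copy $1$, and $\sim_{\blind}$ relates all states.
\end{definition}

A $\first$-strategy is a function of the history of copy $1$, that is, a strategy of $\calG$.
This identification is a bijection $d:\Str(\calG^m,\first)\to\Str(\calG)$.
A $\blind$-strategy is a function of the length of the history, that is, a sequence of actions.

\paragraph{The Translation}

Let $\vec w$ be a tuple of fresh variables, one for each agent of the blocks $2,\ldots,m$.
For an atom $\theta=\psi[\pi_k:\vec x_k]_{k=1}^m$, we set
\[
	\theta' := \exists\vec w^{\,\blind}.\ \Big(\psi^{@}[\vec x_1,\vec w]\ \land\ \bigwedge_{k=2}^m(\ltlG\same_k)[\vec x_k,\vec w]\Big),
\]
where $\psi^{@}$ is $\psi$ with each $a_{\pi_k}$ replaced by $a@k$.
The profile $[\vec x_k,\vec w]$ binds the first block to $\vec x_k$ and the remaining agents to $\vec w$.
We obtain $\varphi'$ from $\varphi$ by replacing each atom $\theta$ with $\theta'$ and giving each original quantifier the observation $\first$.

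\begin{example}
	The formula $\exists x.\,\exists y.\,\forall z.\,\big(\ltlG(a_{\pi_1}\to b_{\pi_2})\big)[\pi_1:(x,y),\pi_2:(z,x)]$ from \cite[Example~1]{BF25} becomes
	\begin{align*}
		&\exists x^{\first}.\,\exists y^{\first}.\,\forall z^{\first}.\,\exists w_1^{\blind}.\,\exists w_2^{\blind}.\\
		&\qquad\big(\ltlG(a@1\to b@2)\big)[x,y,w_1,w_2]\ \land\ (\ltlG\same_2)[z,x,w_1,w_2].
	\end{align*}
	Although both paths use $x$, it remains a single variable.
\end{example}

\begin{theorem}\label{thm:toSLI}
	For every \HyperSL{} instance $(\calG,\varphi)$ without state formulas nested inside path formulas, $\calG\models\varphi$ iff $(\calG^m,\{\sim_{\first},\sim_{\blind}\})\models\varphi'$.
\end{theorem}
\begin{proof}
	We apply Lemma~\ref{lem:atoms}, decoding every variable by $d$.
	Fix an atom $\theta$ as above and an assignment $\Delta$, and let $p_k:=\play(d\Delta(\vec x_k))$ be the $k$th play in $\calG$.
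	We must show that $\Delta\models\theta'$ iff $(p_1,\ldots,p_m)$ satisfies $\psi$.

	Give $\vec w$ any $\blind$-strategies as values.
	Each copy $k\geq2$ is then driven by fixed action sequences, so it follows a path $q_k$ that is the same in all conjuncts of $\theta'$.
	Under the profile $[\vec x_k,\vec w]$, copy $1$ follows $p_k$.
	The first conjunct therefore says that $(p_1,q_2,\ldots,q_m)$ satisfies $\psi$, and the others say that $q_k=p_k$ for $k=2,\ldots,m$.
	Some value of $\vec w$ achieves these equalities: let block $k$ replay the actions that produced $p_k$.
	For all such values, the first conjunct holds iff $(p_1,\ldots,p_m)$ satisfies $\psi$.
\end{proof}

Both constructions are effective, so Theorems~\ref{thm:toHyper} and~\ref{thm:toSLI} together prove the result stated in the introduction.

\paragraph{Encoding Size}

The structure $\calG^m$ has $|S|^m$ states.
The formula $\varphi'$ has size $\mathcal{O}(|\varphi|\cdot m^2\cdot n)$ and is computed from $\varphi$ alone.
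With $m$ path variables, the bounds in \cite{BF25} are $|S|^m$ and $\mathcal{O}(|\varphi|\cdot m^3\cdot n^2\cdot(|\moves|+|\ap|))$, both measured after preprocessing.

\paragraph{Quantifier Alternation}

The guards of \cite{BF25} contain quantifiers dual to the one they guard, so even a purely existential formula acquires an alternation.
Guessing avoids this.

\begin{corollary}
	The encodings of Theorems~\ref{thm:toHyper} and~\ref{thm:toSLI} can be chosen to preserve the maximal number of quantifier alternations along a branch of the syntax tree.
\end{corollary}
\begin{proof}
	In both proofs, some guess passes the check, and all guesses that pass give $\psi$ the same truth value.
	So the two formulas $\theta'$ are equivalent, respectively, to
	\begin{align*}
		&\forall z_0\ldots\forall z_n.\ \big((\ltlG\step)\to\psi_{\pi_0}\big)\big[\pi_0:(z_0,z_0),\ \pi_1:(z_1,x_1),\ \ldots,\ \pi_n:(z_n,x_n)\big],\\
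		&\forall\vec w^{\,\blind}.\ \Big(\psi^{@}[\vec x_1,\vec w]\ \lor\ \bigvee_{k=2}^m(\neg\ltlG\same_k)[\vec x_k,\vec w]\Big).
	\end{align*}
	For each atom, use the version that matches the nearest quantifier above it.
\end{proof}

\section{Related Work}

The result proved here is due to Beutner and Finkbeiner \cite{BF25}, who had given the direction from \SLI{} to \HyperSL{} in \cite{BF24}.
We know of no other proof.
From these papers we take the recording of an action in the next state, and the use of self-composition \cite{BDR11} with an observation that reveals a single copy.
Their guards build on the view of imperfect information as a hyperproperty, which also appears in work on epistemic logics \cite{BMP15} and on synthesis \cite{FHLST18}.
The two theorems of \cite{BF25} are phrased in terms of the particular guarded translations.
We prove the equivalence that they serve to establish, and do not verify those translations.
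In fact, the first one needs a correction when different agents use the same strategy (Appendix~\ref{app:guard}).

Several other ingredients are known.
Lemma~\ref{lem:atoms} is the usual induction for interpreting one structure in another \cite{Hodges93}, and it is standard to treat an $o$-strategy as a function of observation sequences.
In their treatment of Nash equilibria, Berthon et al.~\cite{BMMRV17} use the fact that a less informed strategy can reproduce any single play.
Guessing future behavior and checking it afterwards is also the idea behind prophecy variables \cite{AL91}.
Our contribution is the two translations of atoms, which make constraints on the quantified strategies unnecessary.

\section{Conclusion}

Without state formulas nested inside path formulas, \SLI{} and \HyperSL{} instances can be encoded into each other by keeping the quantifiers and letting each atom guess and check its plays.
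The encodings can be chosen to preserve alternation, and they need only two agents in one direction and two observations in the other.
We have not treated nested state formulas, where plays start in states other than the initial one.
It is natural to ask whether guessing is equally convenient there.

\appendix

\section{Guards and Shared Strategies}\label{app:guard}

This appendix is not used in our proofs.
It shows that the completion argument, which our proof avoids, is delicate.
The guard $\mathit{ii}_o(x)$ of \cite[Section~3]{BF25} considers, for each agent $i$, two plays in which \emph{the same} agent $i$ follows $x$.
It requires $i$ to act alike in both for as long as they are indistinguishable.

Take two agents, $\moves=\{0,1\}$, $S=\{s_0\}\cup\moves^2$, and $\kappa(s,\alpha,\beta)=(\alpha,\beta)$.
Label $s_0$ with $\emptyset$ and $(\alpha,\beta)$ with $\{\langle1,\alpha\rangle,\langle2,\beta\rangle\}$.
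The labeling is injective and records actions, as \cite[Theorem~1]{BF25} requires.
Let $\{(0,1),(1,0)\}$ be the only class of $\sim_o$ with more than one element.

Every strategy passes the guard.
Indeed, if the two plays agree so far, then agent $i$ acts alike in both, so the next states agree in component $i$.
These states are then either equal or distinguishable.
Now consider
\[
	\exists x^o.\,\exists y^o.\ \big(\ltlN(\langle1,0\rangle\land\langle2,1\rangle)\land\ltlN\ltlN\langle1,0\rangle\big)[x,y]\ \land\ \big(\ltlN\ltlN\langle2,1\rangle\big)[y,x].
\]
Its body says that $x(s_0)=0$, $y(s_0)=1$, $x(s_0\,(0,1))=0$, and $x(s_0\,(1,0))=1$.
No $o$-strategy meets the last two conditions, so the formula is false.
Unrestricted strategies can meet all four, so its guarded translation is true.
What the guard lacks is a comparison between plays in which different agents follow $x$.
By Theorem~\ref{thm:toHyper}, the existence of an encoding is not affected.

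\end{document}
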